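# Node and edge relaxations of graph partition into unequal parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poljak and Rendl proved that the node- and edge-relaxations of graph bisection give the same bound, and Karisch and Rendl obtained such an equality for partitions into equal parts. We extend the duality to three parts of arbitrary sizes, and to any number of parts when all but one have the same size. In these cases we describe the convex hull underlying the node-relaxation by explicit linear inequalities, which can be tested by eigenvalue computations. For other sizes we prove only that the edge bound does not exceed the node bound.

The description yields a semidefinite program of polynomial size if there are three parts, or if the one exceptional part is the smallest. An example on four nodes shows that the usual Lagrangian dual of the orthogonality constraints does not give the result.

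## 1 Introduction

Let $G$ be a graph on $n$ nodes with real edge weights $c$, and let $m=(m_1,\dots,m_r)^t$, $r\ge 2$, be a vector of positive integers with sum $n$. The task is to split the nodes into parts of sizes $m_1,\dots,m_r$ so that the edges joining different parts have the least total weight. We write $b(G,c,m)$ for this weight.

A partition has two natural encodings. Its *node-incidence matrix* $X\in\Re^{n\times r}$ has the characteristic vectors of the parts as columns. Its *edge-incidence vector* $y\in\Re^{\binom n2}$ has $y_{ij}=1$ if $i$ and $j$ are separated, and $y_{ij}=0$ otherwise. With $M=\mathrm{diag}(m)$ we have

$$X^tX=M,\qquad Xe=e \tag{1}$$

and

$$e^ty=\tfrac12(n^2-m^tm). \tag{2}$$

Keeping only (1) leads to the *node-relaxation* $\nu(G,c,m)$ of Rendl and Wolkowicz [12]. Poljak and Rendl [11, Theorem 2.1] showed that for $r=2$ it equals the optimum of a semi-infinite linear program in $y$, the *edge-relaxation*. Karisch and Rendl [8] found a semidefinite formulation for parts of equal size. To our knowledge, no such formulation was known for three or more parts whose sizes are not all equal.

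We give one for $r=3$ with arbitrary sizes, and for every $r$ when $r-1$ of the sizes coincide. It consists of cardinality constraints and the inequalities

$$\left\langle \Omega,\begin{pmatrix}J-Y&X\\X^t&I\end{pmatrix}\right\rangle\le\theta\, i_+(\Omega)\qquad\text{for all }\ \Omega\preceq\begin{pmatrix}I&0\\0&\theta I-M\end{pmatrix}. \tag{3}$$

Here $i_+(\Omega)$ is the number of positive eigenvalues of $\Omega$, and $\theta$ takes at most two values. The matrix bounding $\Omega$ is allowed to be indefinite.

The duality is proved in Section 2. In Section 3 we eliminate $X$ when all parts but one are equal, and recover the results of [11] and [8]. Section 4 contains the semidefinite program for three parts. The last section gives an optimality certificate and the comparison with Lagrangian bounds.

**Notation.** We write $e$ for the all-ones vector, $e_k$ for the $k$-th unit vector, and $J=ee^t$. The symmetric matrix with zero diagonal and off-diagonal entries $y_{ij}$ is $Y$. Thus $XX^t=J-Y$ for a partition. Non-edges have weight zero, $L$ is the Laplacian matrix of $(G,c)$, and $\mathcal U=\{u\in\Re^n\mid e^tu=0\}$.

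For symmetric matrices, $\langle A,B\rangle=\mathrm{tr}(AB)$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The block diagonal matrix with blocks $A,B$ is $A\oplus B$. For matrices of compatible sizes we abbreviate

$$W(K,X):=\begin{pmatrix}K&X\\X^t&I\end{pmatrix},\qquad \hat X:=\begin{pmatrix}X\\I\end{pmatrix},$$

so that $W(XX^t,X)=\hat X\hat X^t$.

## 2 Graph partition into fixed sizes

Let $\mathcal X_m$ be the set of all real $n\times r$ matrices satisfying (1). These matrices also satisfy $X^te=X^tXe=m$. The node-relaxation is

$$\nu(G,c,m):=\max_{u\in\mathcal U}\ \min_{X\in\mathcal X_m}\ \tfrac12\,\mathrm{tr}\,X^t(L+\mathrm{diag}(u))X. \tag{4}$$

For $r=2$ this is the bound of [11]; see Remark 2.3 of that paper. We first express it through the compact convex set

$$\mathcal H_m:=\mathrm{conv}\{XX^t\mid X\in\mathcal X_m\}.$$

**Lemma 2.1** *For every $m$, the maximum in (4) is attained, and*

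$$\nu(G,c,m)=\min\{c^ty\mid J-Y\in\mathcal H_m\}\le b(G,c,m).$$

**Proof.** The inner minimum in (4) is the minimum of $\frac12\langle L+\mathrm{diag}(u),K\rangle$ over $K\in\mathcal H_m$. For $K=J-Y$ this expression equals $c^ty$. Hence no $u$ gives more than the minimum in the statement. That minimum is at most $b(G,c,m)$, because partitions are feasible.

Let $\mathcal D\subset e+\mathcal U$ be the set of diagonals of matrices in $\mathcal H_m$. It is convex and invariant under permutations of the coordinates. By averaging the permuted copies of a relative interior point, we see that $e$ is in its relative interior.

For $z\in\mathcal D$, let $\gamma(z)$ be the minimum of $\frac12\langle L,K\rangle$ over the $K\in\mathcal H_m$ with diagonal $z$. The function $\gamma$ is convex, so it has a subgradient $-u/2$ at $e$ with $u\in\mathcal U$. Every $K\in\mathcal H_m$ with diagonal $z$ then satisfies

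$$\tfrac12\langle L+\mathrm{diag}(u),K\rangle\ge\gamma(z)+\tfrac12u^t(z-e)\ge\gamma(e),$$

and $\gamma(e)$ is the minimum in the statement. □

It remains to describe $\mathcal H_m$. For a symmetric matrix $\Delta$ and $\theta>0$, let $\mathcal C(\Delta,\theta)$ be the closed convex set of symmetric matrices $W$ such that

$$\langle\Omega,W\rangle\le\theta\,i_+(\Omega)\qquad\text{for all symmetric }\Omega\preceq\Delta .$$

**Lemma 2.2** *A symmetric matrix $W$ belongs to $\mathcal C(\Delta,\theta)$ if and only if $W\succeq0$ and the eigenvalues $w_i$ of $\Delta W$ satisfy*

$$\sum_{w_i>\theta}(w_i-\theta)+\sum_{w_i<0}w_i\ \le\ 0. \tag{5}$$

**Proof.** Taking $\Omega=\Delta-svv^t$ with $s\to\infty$ shows that $W\succeq0$ is necessary. Assume $W\succeq0$. Then the $w_i$ are the eigenvalues of the symmetric matrix $H=W^{1/2}\Delta W^{1/2}$. The left-hand side of (5) is $\sigma(W):=\sum_i\phi(w_i)$, where $\phi(w)=\max(w-\theta,0)+\min(w,0)$ is continuous and nondecreasing. We show that

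$$\sup_{\Omega\preceq\Delta}\big(\langle\Omega,W\rangle-\theta\,i_+(\Omega)\big)=\sigma(W).$$

Let $\Omega\preceq\Delta$. The eigenvalues $w_i'$ of $W^{1/2}\Omega W^{1/2}$ satisfy $w_i'\le w_i$ when both lists are sorted, and at most $i_+(\Omega)$ of them are positive. Therefore

$$\langle\Omega,W\rangle-\theta\,i_+(\Omega)\le\sum_i\phi(w_i')\le\sigma(W).$$

If $W$ is nonsingular, obtain $H'$ from $H$ by replacing the eigenvalues in $(0,\theta]$ with zero. Then $\Omega=W^{-1/2}H'W^{-1/2}\preceq\Delta$ gives equality.

If $W$ is singular, let $\Omega_\varepsilon$ be the matrix constructed in this way for $W+\varepsilon I$. Since $\mathrm{tr}\,\Omega_\varepsilon\le\mathrm{tr}\,\Delta$,

$$\langle\Omega_\varepsilon,W\rangle-\theta\,i_+(\Omega_\varepsilon)\ge\sigma(W+\varepsilon I)-\varepsilon\,\mathrm{tr}\,\Delta .$$

The right-hand side tends to $\sigma(W)$ as $\varepsilon\downarrow0$. □

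Two observations will be used repeatedly. The eigenvalues $0$ and $\theta$ do not affect (5). Also, if $W=UU^t$, then $\Delta W$ and $U^t\Delta U$ have the same nonzero eigenvalues.

By the Cauchy–Schwarz inequality, $M-\frac1nmm^t$ is positive semidefinite with kernel spanned by $e$. Let $\Theta$ be the set of its positive eigenvalues, and put $\Delta_\theta:=I_n\oplus(\theta I_r-M)$. Our edge-relaxation is the following semi-infinite linear program in $y$ and $X$.

$$\eta(G,c,m):=\min\ c^ty \tag{6}$$

$$W(J-Y,X)\in\mathcal C(\Delta_\theta,\theta)\quad\text{for all }\theta\in\Theta \tag{7}$$

$$Xe=e,\qquad X^te=m,\qquad e^ty=\tfrac12(n^2-m^tm). \tag{8}$$

Constraint (7) is the system (3). Let $\mathcal R_m$ be the set of symmetric matrices $K$ with

$$\mathrm{tr}\,K=n,\qquad e^tKe=m^tm \tag{9}$$

for which some $X$ with $Xe=e$ and $X^te=m$ satisfies $W(K,X)\in\mathcal C(\Delta_\theta,\theta)$ for all $\theta\in\Theta$. A vector $y$ occurs in a feasible solution of (6)–(8) exactly when $J-Y\in\mathcal R_m$.

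**Lemma 2.3** *For every $m$ we have $\mathcal H_m\subset\mathcal R_m$, and hence $\eta(G,c,m)\le\nu(G,c,m)$.*

**Proof.** If $X\in\mathcal X_m$, then $XX^t$ satisfies (9) and $\hat X^t\Delta_\theta\hat X=\theta I$. So $XX^t\in\mathcal R_m$ by Lemma 2.2. Since $\mathcal R_m$ is convex, it contains $\mathcal H_m$. Now apply Lemma 2.1. □

The main result is the reverse inclusion.

**Theorem 2.1** *Assume that $r\le3$, or that $r-1$ of the sizes $m_1,\dots,m_r$ are equal. Then $\mathcal H_m=\mathcal R_m$. In particular,*

$$\nu(G,c,m)=\eta(G,c,m)$$

*for every weighted graph $(G,c)$ on $n$ nodes.*

The proof needs four more lemmas. The first removes the linear equations by the projection technique of [12].

Put $p=n-1$ and $q=r-1$. Let the columns of $P\in\Re^{n\times p}$ and $R\in\Re^{r\times q}$ be orthonormal bases of $e^\perp$ in $\Re^n$ and $\Re^r$. Define

$$\Gamma:=R^t(M-\tfrac1nmm^t)R,\qquad h:=R^tm,\qquad D_\theta:=I_p\oplus(\theta I_q-\Gamma).$$

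The matrix $\Gamma$ is positive definite, and its set of eigenvalues is $\Theta$. Let

$$\mathcal K(\Gamma,h):=\mathrm{conv}\{(ZZ^t,Zh)\mid Z\in\Re^{p\times q},\ Z^tZ=\Gamma\}.$$

**Lemma 2.4** *Let the symmetric matrix $K$ satisfy (9), and put $B=P^tKP$ and $x=P^tKe$. Then $\mathrm{tr}\,B=\mathrm{tr}\,\Gamma$, and the following hold.*

*(i) $K\in\mathcal H_m$ if and only if $(B,x)\in\mathcal K(\Gamma,h)$.*

*(ii) If $K\in\mathcal R_m$, there is a matrix $Z$ with $x=Zh$ and $W(B,Z)\in\mathcal C(D_\theta,\theta)$ for all $\theta\in\Theta$.*

**Proof.** Both traces equal $n-m^tm/n$. The solutions of $Xe=e$, $X^te=m$ are the matrices

$$X=\tfrac1nem^t+PZR^t,\qquad Z\in\Re^{p\times q}. \tag{10}$$

They satisfy

$$X^tX-M=R(Z^tZ-\Gamma)R^t,\qquad P^tXX^tP=ZZ^t,\qquad P^tXX^te=Zh .$$

Part (i) follows, since $K$ is recovered from $(B,x)$ by the affine formula

$$K=\frac{m^tm}{n^2}J+\frac1n(Pxe^t+ex^tP^t)+PBP^t. \tag{11}$$

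For (ii), take $X$ from the definition of $\mathcal R_m$ and write it as in (10). As $W(K,X)\succeq0$, we have $K-XX^t\succeq0$. Moreover $e^t(K-XX^t)e=0$. Hence $K=XX^t+PF^2P^t$ for a symmetric $F$, and so $B=ZZ^t+F^2$ and $x=Zh$.

Now $W(K,X)=U_1U_1^t$ and $W(B,Z)=U_2U_2^t$, where

$$U_1=\begin{pmatrix}PF&X\\0&I_r\end{pmatrix},\qquad U_2=\begin{pmatrix}F&Z\\0&I_q\end{pmatrix}.$$

Multiplying out gives

$$U_1^t\Delta_\theta U_1=\begin{pmatrix}F^2&FZR^t\\RZ^tF&\theta I_r+R(Z^tZ-\Gamma)R^t\end{pmatrix},$$

$$U_2^tD_\theta U_2=\begin{pmatrix}F^2&FZ\\Z^tF&\theta I_q+Z^tZ-\Gamma\end{pmatrix}.$$

The first matrix has the eigenvalues of the second and one further eigenvalue $\theta$. Lemma 2.2 gives (ii). □

In the next three lemmas, $\Gamma$ is any positive definite matrix of order $q\le p$, and $h\in\Re^q$. Maximizing a linear function over $\mathcal K(\Gamma,h)$ means solving

$$\max\ f(Z):=\mathrm{tr}\,Z^tAZ+2a^tZh\qquad\text{subject to } Z^tZ=\Gamma, \tag{12}$$

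where $A$ is symmetric and $a\in\Re^p$. Feasible matrices have rank $q$, so the constraints are regular. A maximizer $Z_0$ therefore has a symmetric Lagrange multiplier $T$ with

$$AZ_0+ah^t=Z_0T. \tag{13}$$

We say that $\theta>0$ *certifies* a feasible $Z_0$ if (13) holds for a symmetric $T$ and

$$S(\lambda,\theta):=\theta(\lambda I-A)+Z_0(T-\lambda I)Z_0^t\succeq0\quad\text{for every eigenvalue }\lambda\text{ of }T. \tag{14}$$

**Lemma 2.5** *Suppose that $\theta$ certifies $Z_0$. If $W(B,Z)\in\mathcal C(D_\theta,\theta)$ and $\mathrm{tr}\,B=\mathrm{tr}\,\Gamma$, then*

$$\langle A,B\rangle+2a^tZh\le f(Z_0).$$

**Proof.** Subtracting the same multiple of the identity from $A$ and $T$ preserves (13) and (14), and changes both sides of the assertion equally. So we may assume $\lambda_{\min}(T)=0$.

If $T=0$, then $A\preceq0$ by (14). Thus $f$ is concave on $\Re^{p\times q}$, and its gradient vanishes at $Z_0$. Since $B\succeq ZZ^t$, we get $\langle A,B\rangle+2a^tZh\le f(Z)\le f(Z_0)$.

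If $T\neq0$, multiply $A$, $a$ and $T$ by a positive number so that $\lambda_{\max}(T)=\theta$. Put $\Pi=T/\theta$. Condition (14) for $\lambda=0$ and $\lambda=\theta$ says that

$$S_0:=Z_0\Pi Z_0^t-A\succeq0,\qquad S_1:=S_0+\theta I-Z_0Z_0^t\succeq0 .$$

Let

$$\Phi=\begin{pmatrix}Z_0\\\theta I-\Gamma\end{pmatrix},\qquad\Psi=\begin{pmatrix}I_p\\-Z_0^t\end{pmatrix},\qquad\Omega(Q)=\Phi Q\Phi^t-\Psi S_0\Psi^t .$$

Using $Z_0^tZ_0=\Gamma$, one checks block by block that

$$\Phi\Phi^t+\Psi(\theta I-Z_0Z_0^t)\Psi^t=\theta D_\theta .$$

If $Q$ is an orthogonal projector of order $q$, it follows that

$$\theta D_\theta-\Omega(Q)=\Phi(I-Q)\Phi^t+\Psi S_1\Psi^t\succeq0 .$$

Also $i_+(\Omega(Q))\le\mathrm{rank}\,Q=\mathrm{tr}\,Q$, because $S_0\succeq0$. The inequality of $\mathcal C(D_\theta,\theta)$ belonging to $\Omega(Q)/\theta$ therefore gives

$$\langle\Omega(Q),W(B,Z)\rangle\le\theta^2\,\mathrm{tr}\,Q .$$

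Both sides are affine in $Q$. Since $0\preceq\Pi\preceq I$, the matrix $\Pi$ is a convex combination of orthogonal projectors, so the inequality holds for $Q=\Pi$.

On the other hand, $\Phi^t\hat Z_0=\theta I$ and $\Psi^t\hat Z_0=0$, so $\langle\Omega(\Pi),\hat Z_0\hat Z_0^t\rangle=\theta^2\,\mathrm{tr}\,\Pi$. The upper left block of $\Omega(\Pi)$ is $A$, and its upper right block is

$$Z_0\Pi(\theta I-\Gamma)+S_0Z_0=Z_0T-AZ_0=ah^t .$$

The matrices $W(B,Z)$ and $\hat Z_0\hat Z_0^t$ have the same lower right block. Consequently

$$0\ge\langle\Omega(\Pi),W(B,Z)-\hat Z_0\hat Z_0^t\rangle=\langle A,B\rangle+2a^tZh-f(Z_0).\qquad\Box$$

We shall produce a certificate in two situations.

**(A)** $h\ne0$, and there is a $\theta>0$ with $\Gamma g=\theta g$ for all $g\perp h$.

**(B)** $q=2$, $h\neq0$, and $h$ is not an eigenvector of $\Gamma$.

Call the pair $(A,a)$ *generic* if no eigenvector of $A$ is orthogonal to $a$, and all maximizers $Z_0$ of (12) give the same vector $Z_0h$. The first property holds wherever the nonzero polynomial $\det[a,Aa,\dots,A^{p-1}a]$ does not vanish. The optimum of (12) is a finite convex function of $(A,a)$, and each maximizer supplies a subgradient $(Z_0Z_0^t,2Z_0h)$. So the second property holds wherever this function is differentiable, which is almost everywhere. Hence generic pairs are dense.

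**Lemma 2.6** *Let $(A,a)$ be generic, and let $Z_0$ be a maximizer of (12). In case (A), the number $\theta$ in (A) certifies $Z_0$. In case (B), one of the two eigenvalues of $\Gamma$ certifies $Z_0$.*

**Proof.** Let $T$ satisfy (13). If $Z_0+F$ is feasible, then $F^tZ_0+Z_0^tF=-F^tF$, and (13) gives

$$f(Z_0)-f(Z_0+F)=\mathrm{tr}\,TF^tF-\mathrm{tr}\,F^tAF .$$

We apply this to the reflected matrix $Z_v=(I-2vv^t/\|v\|^2)Z_0$, where $v\ne0$. With $s=Z_0^tv$ we obtain

$$(s^tTs)\|v\|^2-(v^tAv)\|s\|^2=\tfrac14\|v\|^4\big(f(Z_0)-f(Z_v)\big)\ge0. \tag{15}$$

Let $w$ be an eigenvector of $T$ with eigenvalue $\lambda$. The subspace $\mathcal V_w=\{v\mid Z_0^tv\in\Re w\}$ has dimension $p-q+1$. For $v\in\mathcal V_w$ we have $v^tS(\lambda,\theta)v=\theta\,v^t(\lambda I-A)v$. By (15) this is nonnegative when $Z_0^tv\ne0$, and such vectors are dense in $\mathcal V_w$. So $S(\lambda,\theta)$ is positive semidefinite on $\mathcal V_w$ for every $\theta>0$.

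Next let $g\perp h$. Then $AZ_0g=Z_0Tg$ by (13), and hence

$$S(\lambda,\theta)Z_0g=Z_0(T-\lambda I)(\Gamma-\theta I)g. \tag{16}$$

This vector is orthogonal to $\mathcal V_w$.

*Case (A).* By (16), $S(\lambda,\theta)$ annihilates the subspace $\{Z_0g\mid g\perp h\}$, of dimension $q-1$. It suffices to show that this subspace meets $\mathcal V_w$ only in zero, for then the two span $\Re^p$.

Suppose that $g\perp h$, $g\ne0$ and $Z_0g\in\mathcal V_w$. Then $\theta g=\Gamma g\in\Re w$. Thus $Tg=\lambda g$ and $AZ_0g=\lambda Z_0g$. Multiplying (13) on the left by $(Z_0g)^t$ yields

$$\lambda\theta g^t+(a^tZ_0g)h^t=\lambda\theta g^t .$$

So the eigenvector $Z_0g$ of $A$ is orthogonal to $a$, which contradicts genericity.

*Case (B).* Choose orthonormal coordinates in $\Re^2$ in which $T=\mathrm{diag}(\lambda_1,\lambda_2)$ and $\delta:=\lambda_1-\lambda_2\ge0$. Fix a nonzero $g\perp h$, and put $v=Z_0g$ and $s=Z_0^tv=\Gamma g$. Then $\|v\|^2=s^tg$ and $v^tAv=s^tTg$. The left-hand side of (15) becomes

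$$\delta\,s_1s_2(s_1g_2-s_2g_1).$$

Since $h$ is not an eigenvector of $\Gamma$, we have $v^tZ_0h=g^t\Gamma h\ne0$. Hence $Z_vh\ne Z_0h$, and (15) is strict by genericity. It follows that $s_1s_2\ne0$, and that the ratios $\kappa_j=g_j/s_j$ satisfy $\kappa_1<\kappa_2$.

From $\Gamma^{-1}s=(\kappa_1s_1,\kappa_2s_2)^t$ we get

$$\big\|\big(\Gamma^{-1}-\tfrac12(\kappa_1+\kappa_2)I\big)s\big\|=\tfrac12(\kappa_2-\kappa_1)\|s\| .$$

So the symmetric matrix $\Gamma^{-1}$ has an eigenvalue $1/\theta$ in $[\kappa_1,\kappa_2]$. For this $\theta$, equation (16) gives

$$v^tS(\lambda_1,\theta)v=\delta s_2^2(\theta\kappa_2-1)\ge0,\qquad v^tS(\lambda_2,\theta)v=\delta s_1^2(1-\theta\kappa_1)\ge0 .$$

For $j=1,2$, the hyperplane $\mathcal V_{e_j}$ does not contain $v$, because $s_1s_2\neq0$. The matrix $S(\lambda_j,\theta)$ is positive semidefinite on this hyperplane, and $S(\lambda_j,\theta)v$ is orthogonal to it. Hence $S(\lambda_j,\theta)\succeq0$. □

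**Lemma 2.7** *Assume (A) or (B), and let $\mathrm{tr}\,B=\mathrm{tr}\,\Gamma$. Suppose that $W(B,Z)\in\mathcal C(D_\theta,\theta)$ for the number $\theta$ of (A), or, in case (B), for both eigenvalues $\theta$ of $\Gamma$. Then $(B,Zh)\in\mathcal K(\Gamma,h)$.*

**Proof.** Otherwise $(B,Zh)$ can be strictly separated from the compact convex set $\mathcal K(\Gamma,h)$. That is, for some $(A,a)$ the number $\langle A,B\rangle+2a^tZh$ exceeds the optimum of (12). This persists under small changes of $(A,a)$, so we may take a generic pair. Lemmas 2.6 and 2.5 now give a contradiction. □

**Proof of Theorem 2.1.** Let $K\in\mathcal R_m$, and take $B$ and $Z$ from Lemma 2.4. We must show that $(B,Zh)\in\mathcal K(\Gamma,h)$.

Suppose first that $r-1$ sizes are equal, say $m=\theta e+de_1$. With $h_0:=R^te_1\neq0$ we have

$$h=dh_0,\qquad\Gamma=\theta I+(d-d^2/n)\,h_0h_0^t. \tag{17}$$

So $(\Gamma,h_0)$ satisfies (A). If $r\ge3$, then $\theta\in\Theta$. If $r=2$, then (A) holds for every positive number, in particular for the element of $\Theta$. Lemma 2.7 gives $(B,Zh_0)\in\mathcal K(\Gamma,h_0)$. Multiplying second components by $d$ gives the claim.

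In the remaining case $r=3$ and the sizes are distinct. Then $q=2$ and $h\ne0$. Either (B) holds, or $h$ is an eigenvector of $\Gamma$ and (A) holds with some $\theta\in\Theta$. Lemma 2.7 applies again.

Thus $\mathcal R_m\subset\mathcal H_m$. Lemmas 2.3 and 2.1 complete the proof. □

**Remark 2.1** The inner problem of (4) has the form (12), with $a$ proportional to $P^tu$. For $r=2$ it is a trust-region problem, and for equal sizes $h=0$. These are the cases of [11] and [8]. In general, the eigenvalue bounds of [12] estimate the quadratic and linear terms separately, or make the linear term vanish; see [5] for an account of these and later bounds.

The Donath–Hoffman bound [6] omits the constraint $Xe=e$. Its semidefinite form is due to Alizadeh [1]. Anstreicher and Wolkowicz [2] proved strong Lagrangian duality for orthogonal problems without a linear term, and Wolkowicz [14] showed that a linear term can destroy it. Chen and Xia [4] proved that (12) is NP-hard for unrestricted $\Gamma$ and $h$. Their Lemma 4.1 solves one instance with $p=3$, $q=2$, for use in the reduction.

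**Remark 2.2** Several tools above are classical. Lemma 2.2 is a variant of Ky Fan's trace principle, whose indefinite versions appear in [9, 10]. Comparing a maximizer with its reflections is, for $q=1$, the usual proof of the trust-region optimality condition [7, 13]. The location of $1/\theta$ in case (B) is Collatz's inclusion theorem for symmetric matrices.

## 3 Graph partition with one exceptional part

When all parts but one have the same size, the edge variables alone suffice.

**Theorem 3.1** *Let $r-1$ of the sizes equal $\theta$, and let the remaining one be $\theta+d$. A symmetric matrix $K$ belongs to $\mathcal H_m$ if and only if it satisfies (9) and*

*(i) $\frac1rJ\preceq K\preceq\theta I$, when $d\le0$;*

*(ii) $K-\frac1rJ\in\mathcal C(I-\frac1dJ,\theta)$, when $d>0$.*

**Proof.** Put $N=K-\frac1rJ$. Assume first that $d\ne0$, and let $\Delta=I-\frac1dJ$. We show that (9) and $N\in\mathcal C(\Delta,\theta)$ characterize $\mathcal H_m$ for either sign of $d$.

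If $K=XX^t$ with $X\in\mathcal X_m$, then $N=(XR)(XR)^t$, and

$$(XR)^t\Delta(XR)=R^tMR-\tfrac1dhh^t=\theta I .$$

Necessity follows from Lemma 2.2 and convexity.

Conversely, assume (9) and $N\in\mathcal C(\Delta,\theta)$. In the notation of Lemma 2.4,

$$P^tNP=B,\qquad P^tNe=x,\qquad e^tNe=m^tm-n^2/r=\|h\|^2 .$$

Choose $R$ so that $h$ is a positive multiple of $e_1$. Put $Z=xh^t/\|h\|^2$, so that $Zh=x$, and let $U=[\,P,\ e/\|h\|\,]$. By (17),

$$W(B,Z)=U^tNU\oplus I_{q-1},\qquad D_\theta=D'\oplus0,\qquad\text{where }\ D'=I_p\oplus\big(\tfrac1n-\tfrac1d\big)\|h\|^2 .$$

Since $UD'U^t=\Delta$, the matrices $D_\theta W(B,Z)$ and $\Delta N$ have the same nonzero eigenvalues. Hence $W(B,Z)\in\mathcal C(D_\theta,\theta)$ by Lemma 2.2. Case (A) of Lemma 2.7 and Lemma 2.4(i) give $K\in\mathcal H_m$. This proves (ii).

If $d<0$, then $\Delta$ is positive definite. By Lemma 2.2 our condition reads $0\preceq N\preceq\theta\Delta^{-1}$. As $n=r\theta+d$, we have $\theta\Delta^{-1}=\theta I-\frac1rJ$, which gives (i).

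Finally let $d=0$. The conditions in (i) hold for $K=XX^t$, because $N=(XR)(XR)^t$ and $X^tX=\theta I$. Conversely, they imply $0\preceq B\preceq\theta I$. They also imply $x=0$, since $N\succeq0$ and $e^tNe=0$. Here $D_\theta=I_p\oplus0$, so $W(B,0)\in\mathcal C(D_\theta,\theta)$. Apply Lemma 2.7 with $h_0$, as in the proof of Theorem 2.1. □

Lemma 2.1 now gives the following.

**Corollary 3.1** *If $m_1=\dots=m_{r-1}\ge m_r$, then*

$$\nu(G,c,m)=\min\Big\{c^ty\ \Big|\ J-m_1I\preceq Y\preceq\tfrac{r-1}{r}J,\ \ e^ty=\tfrac12(n^2-m^tm)\Big\}.$$

**Remark 3.1** For equal sizes, Corollary 3.1 is a form of the result of [8]. For $r=2$, the constraint $K\preceq\theta I$ follows from (9) and $N\succeq0$. Indeed, if $d<0$, the eigenvalues of $\Delta N$ are nonnegative with sum $\theta$. If $d=0$, then $Ne=0$ and $\mathrm{tr}\,N=\theta$. Only $\frac12J-Y\succeq0$ and $e^ty=m_1m_2$ remain, and we recover Theorem 2.1 of [11].

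## 4 Graph partition into three parts

For $r=3$, the infinitely many inequalities (7) can be replaced by semidefinite constraints of polynomial size. Let $\theta_1\ge\theta_2$ be the eigenvalues of $\Gamma$. Then $D_{\theta_1}\succeq0$, while $D_{\theta_2}$ has at most one negative eigenvalue.

For a skew-symmetric matrix $\omega$ of order $n+1$, let $\bar\omega$ be the vector of its entries above the diagonal. The entries of $\omega D_{\theta_2}\omega^t$ are quadratic forms in $\bar\omega$. So there is a unique linear map $\mathcal L$ on the symmetric matrices of order $\binom{n+1}2$ with

$$\mathcal L(\bar\omega\bar\omega^t)=\omega D_{\theta_2}\omega^t .$$

**Theorem 4.1** *Let $r=3$. For all sizes $m$ and every weighted graph, $\nu(G,c,m)$ is the optimum of the following semidefinite program in $y$, $Z$ and $\Sigma$.*

$$\min\ c^ty \tag{18}$$

$$e^ty=m_1m_2+m_1m_3+m_2m_3,\qquad P^tYe+Zh=0 \tag{19}$$

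$$W:=W(-P^tYP,Z)\succeq0,\qquad D_{\theta_1}^{1/2}WD_{\theta_1}^{1/2}\preceq\theta_1I \tag{20}$$

$$\theta_2W=\mathcal L(\Sigma),\qquad\Sigma\succeq0. \tag{21}$$

**Proof.** By Lemma 2.1, it suffices to show that $y$ extends to a feasible solution exactly when $J-Y\in\mathcal H_m$.

If $Z^tZ=\Gamma$, then $\hat Z^tD_\theta\hat Z=\theta I$ for every $\theta$. So $W=\hat Z\hat Z^t$ satisfies both inequalities in (20). It also satisfies (21) with $\Sigma=\bar\omega\bar\omega^t$, where $\omega=z_1z_2^t-z_2z_1^t$ and $z_1,z_2$ are the columns of $\hat Z$. Taking convex combinations and using Lemma 2.4(i) proves one direction.

Conversely, take a feasible solution. Then $K=J-Y$ satisfies (9), with $B=-P^tYP$ and $x=Zh$. By (20) and Lemma 2.2, $W\in\mathcal C(D_{\theta_1},\theta_1)$. Write $\theta=\theta_2$ and $D=D_{\theta_2}$. Once we know that $W\in\mathcal C(D,\theta)$, the proof of Theorem 2.1 gives $K\in\mathcal H_m$. Since $\mathrm{tr}\,B=\mathrm{tr}\,\Gamma$, we have $\langle D,W\rangle=2\theta$. So the next claim finishes the proof.

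*Claim.* If $W\succeq0$, $\langle D,W\rangle=2\theta$, and $\theta W=\sum_\ell\omega_\ell D\omega_\ell^t$ with skew-symmetric $\omega_\ell$, then $W\in\mathcal C(D,\theta)$.

These hypotheses define a convex set. It contains the positive definite matrix $\frac{\mathrm{tr}\,\Gamma}{p}I_p\oplus I_2$, which is the average of $\hat Z\hat Z^t$ over the signed row permutations of a matrix $Z$ with $Z^tZ=\Gamma$. As $\mathcal C(D,\theta)$ is closed, we may assume that $W$ is positive definite.

For nonsingular $U$, replacing $W,\omega_\ell,D$ by $UWU^t$, $U\omega_\ell U^t$, $U^{-t}DU^{-1}$ preserves the hypotheses and the eigenvalues $w_i$ of $DW$. We may therefore take $W=I$ and $D=\mathrm{diag}(w_i)$. Then $\sum_i w_i=2\theta$, and at most one $w_i$ is negative.

Let $k$ be the number of $w_i$ exceeding $\theta$. If $k=0$, then (5) is clear. If $k\ge2$, its left-hand side is at most $\sum_i w_i-k\theta\le0$.

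Let $k=1$, and let $\mathcal I$ be the set of indices with $w_i>\theta$ or $w_i<0$. Put $s_{ij}=\sum_\ell(\omega_\ell)_{ij}^2$, so that $s_{ij}=s_{ji}\geq 0$ and $s_{ii}=0$. The diagonal of the last hypothesis gives $\theta=\sum_jw_js_{ij}$ for each $i$. Hence

$$\theta\Big(\sum_{i\in\mathcal I}w_i-\sum_{i\notin\mathcal I}w_i\Big)=\sum_{i,j\in\mathcal I}w_iw_js_{ij}-\sum_{i,j\notin\mathcal I}w_iw_js_{ij}\le0 .$$

The inequality holds because distinct indices in $\mathcal I$ carry values of opposite signs, while all other values are nonnegative. So $\sum_{i\in\mathcal I}w_i\le\theta$, which is (5). □

## 5 Computational Aspects

### 5.1 Testing the inequalities

By Lemma 2.2, constraint (7) is tested by computing the eigenvalues of $W$ and of $W^{1/2}\Delta_\theta W^{1/2}$. In the cases of Theorem 2.1 there are at most two values of $\theta$. The proof of the lemma also constructs a violated inequality when the test fails.

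The program (6)–(8) can thus be combined with polyhedral cuts on $y$, as proposed for bisection in [11]. In the cases of Theorem 2.1, the resulting bound is at least $\nu(G,c,m)$.

### 5.2 An optimality certificate

The proof also gives a test for global optimality in the nonconvex problem (12), without any genericity assumption.

**Theorem 5.1** *Assume (A) or (B). A feasible $Z_0$ is a global maximizer of (12) if and only if some eigenvalue of $\Gamma$ certifies it.*

**Proof.** Sufficiency is Lemma 2.5, applied to $W(ZZ^t,Z)$ for each feasible $Z$.

Let $Z_0$ be a maximizer. For $\varepsilon>0$, replace $(A,a)$ by $(A+\varepsilon Z_0Z_0^t,\ a+\varepsilon Z_0h)$. The Frobenius norm of $ZZ^t$ and the norm of $Zh$ are constant on the feasible set. By the Cauchy–Schwarz inequality, every maximizer $Z$ of the new problem has $ZZ^t=Z_0Z_0^t$ and $Zh=Z_0h$. Thus $Z=Z_0O$, where $O$ is orthogonal and $Oh=h$.

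Approximate the new data by generic pairs. By Lemma 2.6, along a subsequence their maximizers converge and are certified by one fixed eigenvalue $\theta$ of $\Gamma$. The multiplier $T=\Gamma^{-1}Z^t(AZ+ah^t)$ is continuous in $(A,a,Z)$. So $\theta$ certifies the limit $Z_0O$, with some multiplier $T'$. It then certifies $Z_0$ with multiplier $OT'O^t$, since the matrices (14) are the same. Finally let $\varepsilon\downarrow0$ along a sequence with constant $\theta$. □

For $q=1$, condition (14) is the trust-region condition $\lambda I-A\succeq0$ of [7, 13]. For larger $q$, the condition $A\preceq\lambda_{\min}(T)I$ is known to be sufficient; see [3, Theorem 3]. Under (A) or (B), Theorem 5.1 supplies one that is also necessary.

### 5.3 Lagrangian bounds

By a *Lagrangian bound* we mean a number

$$\inf_{Z\in\Re^{p\times q}}\Big(\tfrac12\,\mathrm{tr}\,X^t(L+\mathrm{diag}(u))X+\pi(Z)\Big).$$

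Here $X$ is given by (10), $u\in\mathcal U$, and $\pi$ is a quadratic form plus a constant, with $\pi(Z)\le0$ whenever $Z^tZ=\Gamma$. This includes dualizing both $Z^tZ=\Gamma$ and $Z\Gamma^{-1}Z^t\preceq I$, in the manner of [2].

**Proposition 5.1** *Let $m=(2,1,1)^t$. Give $K_4$ the weights $c_{12}=4$, $c_{34}=0$, and $c_{ij}=3$ otherwise. Then $\eta=\nu=b=12$, while every Lagrangian bound is at most $761/64<12$.*

**Proof.** Since $e^ty=5$, we have $c^ty=15+y_{12}-3y_{34}$. Apply Theorem 3.1(ii) with $\theta=d=1$ and

$$\Omega=\tfrac12(vv^t-gg^t),\qquad v=(0,0,1,-1)^t,\qquad g=(1,1,2,2)^t .$$

Here $i_+(\Omega)=1$, and

$$I-J-\Omega=\tfrac12(e_1-e_2)(e_1-e_2)^t+\tfrac32(e_3+e_4)(e_3+e_4)^t\succeq0 .$$

Given $e^ty=5$, the inequality $\langle\Omega,\frac23J-Y\rangle\le1$ reads $3y_{34}-y_{12}\le3$. So $\eta=\nu\ge12$, and the partition $\{1,2\},\{3\},\{4\}$ has weight $12$.

Let $P$ have the columns

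$$\tfrac12(1,1,-1,-1)^t,\qquad\tfrac1{\sqrt2}(0,0,1,-1)^t,\qquad\tfrac1{\sqrt2}(1,-1,0,0)^t .$$

Choose $R$ so that $\Gamma=\mathrm{diag}(\frac32,1)$ and $h=(\sqrt{2/3},0)^t$. Consider the random feasible matrix $Z=[\sqrt{3/2}\,z,\ z']$ defined as follows. With probability $\frac12$, take $z=e_1$ and $z'=e_2$. With probability $\frac14$ for each sign, take $z=\frac14(1,\pm\sqrt{15},0)^t$ and $z'=e_3$. Let $\zeta=\frac{45}{34}z_1$. Then

$$\mathbf E\,ZZ^t=\mathrm{diag}\big(\tfrac{51}{64},\tfrac{77}{64},\tfrac12\big),\qquad\mathbf E\,\zeta Zh=\tfrac{45}{64}e_1,\qquad\mathbf E\,\zeta^2=\tfrac{2025}{2176}<1 .$$

By the Cauchy–Schwarz inequality, $\ell(\mathbf E\,\zeta Z)^2\le\mathbf E\,\ell(Z)^2$ for every linear function $\ell$. So there is a Gaussian random matrix $\tilde Z$ with mean $\mathbf E\,\zeta Z$ and the same uncentered second moments as $Z$. In particular, $\mathbf E\,\pi(\tilde Z)=\mathbf E\,\pi(Z)\le0$.

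Let $\tilde X$ correspond to $\tilde Z$ by (10). Formula (11) shows that $\mathbf E\,\tilde X\tilde X^t$ has unit diagonal. It equals $J-Y$ with $e^ty=5$, $y_{12}=\frac12$ and $y_{34}=\frac{77}{64}$. The expected value of the Lagrangian at $\tilde Z$, and hence its infimum, is at most

$$15+\tfrac12-\tfrac{231}{64}=\tfrac{761}{64}.\qquad\Box$$

### 5.4 Other sizes

For $r\ge4$ with no $r-1$ equal sizes, we have proved only $\eta\le\nu\le b$. The smallest such case is $m=(2,2,1,1)^t$. In view of [4], an equally tractable description of $\mathcal K(\Gamma,h)$ cannot be expected for all $\Gamma$ and $h$. That result does not settle the special pairs $(\Gamma,h)$ arising from size vectors.
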